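\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\opt}{opt}

\title{Optimal Online Perimeter Defense\\ Requires a Perfect Patrol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A vehicle with capture radius $r$ defends a perimeter of radius $\rho$ in a unit cone of angle $2\theta$. Any number of intruders may appear at any real time, and they move radially inward at speed $v<1$. Bajaj et al.\ showed that an open-loop sweep is $1$-competitive for small $v$. We show how far this guarantee can be extended. For all parameter values, competitive ratio one is achievable if and only if one fixed trajectory captures every possible intruder. Otherwise the ratios of all online algorithms, including randomized ones, are bounded away from one. For fixed $\theta$ and $\rho$, the dividing speed is $(1+O(r))\,r/(\theta\rho)$. Thus, as $r\to0$, the speed range of the sweep can be enlarged by a factor of exactly two if $\theta<\pi$, and it is optimal if $\theta=\pi$. If $r\to0$ with $v=\lambda r/(\theta\rho)$ and $\lambda>1$ fixed, the best ratio is asymptotically at most $\lambda$. It is asymptotically at least an explicit function that equals $1+(\lambda-1)/16$ for $\lambda\le3$ and tends to $5/4$ as $\lambda\to\infty$. For the analogous problem on a line, the dividing speed is exactly $(1-\rho)/(3+\rho)$.
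\end{abstract}

\section{Introduction}
This paper concerns a vehicle that guards the tip of a planar cone. Intruders appear on the outer arc, at times and places chosen by an adversary, and head for the apex at speed $v<1$. The vehicle has unit speed and learns of each intruder when it appears. It tries to come within distance $r$ of as many intruders as possible before they cross a perimeter of radius $\rho$. We ask when it can do this as well as a vehicle that knows the future.

Bajaj et al.\ \cite{cone} introduced this model and studied it by competitive analysis \cite{ST}, which compares an online algorithm with the offline optimum on the worst input. Their Angular Sweep algorithm ignores the input, yet captures every intruder when
\begin{equation}\label{eq:sweep}
v\le v_S:=\min\Big\{\frac{2r}{a\theta(\rho+r)},\ \frac{1-\rho}{a\theta(1-r)}\Big\},
\end{equation}
where $a=4$ for $\theta<\pi$ and $a=2$ for $\theta=\pi$ \cite[Thm.~IV.1]{cone}. Their Conical Compare and Capture (ConCaC) algorithm is $2$-competitive up to speed $r/(\theta(\rho+r))$ when $r$ is small. Both of their lower bounds need $v>(1-\rho)/(1+\rho)$. Later work treats teams \cite{team}, trees \cite{tree}, and randomized algorithms \cite{randline} for the earlier model on a line \cite{line}. To our knowledge, none of these works determines where ratio one stops being achievable.

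Overloading the vehicle does not settle the question, because the offline optimum then loses intruders too. An online algorithm only has to make the same sacrifices as the optimum. It also has ample warning: at speeds comparable to $v_S$, each intruder is visible for a time of order $1/r$. We prove that this is never enough. As soon as some input forces a loss, no online algorithm is optimal.

Open-loop patrols have a long history in search theory. For a straight channel, the crossover patrol appears in Koopman \cite{koopman}, and Washburn \cite{washburn} bounded all patrols by the area they sweep. Boergens \cite{boergens} recently obtained exact patrol widths against maneuvering intruders in a range of speeds, using intruders that run along the walls for the upper bounds. Our estimates for patrols adapt these ideas to the cone. These works do not consider algorithms that react to the input. In packet scheduling with a uniform delay bound, Chin et al.\ \cite{chin} proved randomized lower bounds that tend to $5/4$. Our quantitative lower bound embeds a version of their random input in the cone. Finally, our main proof uses the fact that local rules cannot break symmetry \cite{angluin}. Pacut et al.\ \cite{pacut} applied this fact to online algorithms that are required to be local in time. Here the algorithm is unrestricted, and locality is deduced from optimality.

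Our contributions are the following.
\begin{enumerate}
\item For all parameter values, ratio one is achievable if and only if there is a \emph{perfect patrol}, that is, a fixed trajectory that captures every possible intruder (Theorem~\ref{thm:main}). Randomization and additive constants do not change this. The proof uses that release times are real and that bursts of intruders may be arbitrarily large.
\item We bound the critical speed $v^*$ for perfect patrols from both sides (Theorems~\ref{thm:speed} and~\ref{thm:cross}). For fixed $\theta,\rho$ and $r\to0$, the ratio $v^*/v_S$ tends to $2$ if $\theta<\pi$ and to $1$ if $\theta=\pi$. On the line we obtain the critical speed exactly (Corollary~\ref{cor:line}).
\item In the same limit, with $v=\lambda r/(\theta\rho)$ and $1<\lambda\le3$, the best ratio exceeds one by at least $(\lambda-1)/16$ and at most $\lambda-1$. For large $\lambda$ the lower bound approaches $5/4$, although the intruders are arbitrarily slow (Theorems~\ref{thm:quant} and~\ref{thm:comb}).
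\end{enumerate}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:alg} gives two algorithms that complement them. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Description}\label{sec:problem}
A problem instance $\mathcal P(\theta,\rho,r,v)$ has $0<\theta\le\pi$, $0<r<\rho<1$ and $0<v<1$. The environment $\mathcal E$ is the closed sector with polar coordinates $0\le y\le1$ and $|\alpha|\le\theta$. A \emph{trajectory} is a $1$-Lipschitz map $\gamma:\mathbb R\to\mathcal E$. We write
\[
\tau=\frac{1-\rho}{v},\qquad \sigma=\sin\min\{\theta,\pi/2\}.
\]

An \emph{arrival} is a pair $u=(\alpha,s)$ in $X=[-\theta,\theta]\times\mathbb R$, and $s(u)=s$ is its release time. An intruder with this arrival is \emph{present} at the times $t\in[s,s+\tau]$, at angle $\alpha$ and radius $1-v(t-s)$. We call $s+\tau$ its \emph{deadline}. It is \emph{captured} if the vehicle is within distance $r$ of it at some time when it is present. As in the proofs of \cite{cone}, capture exactly on the perimeter counts.

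An input $\mathcal I$ is a finite multiset of arrivals with nonnegative release times. A deterministic \emph{online algorithm} assigns a trajectory to each input so that the motion up to time $t$ depends only on the intruders released up to time $t$. Like Angular Sweep, it may choose its initial position. A randomized algorithm is a probability distribution over deterministic ones.

\begin{definition}[Competitive ratios]
Let $A(\mathcal I)$ be the number of intruders that algorithm $A$ captures, and let $\mathcal O(\mathcal I)$ be the largest number that any trajectory captures. The ratio $c(\mathcal P)$ is the infimum of all $c$ for which some deterministic online $A$ satisfies $\mathcal O(\mathcal I)\le c\,A(\mathcal I)$ on every input. The ratio $\tilde c(\mathcal P)$ is the infimum of all $c$ for which some randomized online $A$ and some constant $b$ satisfy $\mathcal O(\mathcal I)\le c\,\mathbb E[A(\mathcal I)]+b$ on every input.
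\end{definition}

Clearly $1\le\tilde c(\mathcal P)\le c(\mathcal P)$. We prove lower bounds for $\tilde c$ and upper bounds for $c$.

\begin{definition}[Perfect patrol]
Let $C(\gamma)\subseteq X$ be the set of arrivals that $\gamma$ captures. A set is \emph{capturable} if it lies in some $C(\gamma)$. A \emph{perfect patrol} is a trajectory with $C(\gamma)=X$. The \emph{critical speed} $v^*=v^*(\theta,\rho,r)$ is the supremum of the speeds $v<1$ that admit a perfect patrol.
\end{definition}

A \emph{stream} is a set $\{\alpha\}\times\mathbb R$. The following properties are immediate, using the Arzel\`a--Ascoli theorem for (P2).
\begin{itemize}
\item[(P1)] A time translate of a capturable set is capturable.
\item[(P2)] Trajectories form a compact space under locally uniform convergence. If $\gamma_n\to\gamma$, $u_n\to u$ and $u_n\in C(\gamma_n)$, then $u\in C(\gamma)$.
\item[(P3)] Whether $u$ is captured depends only on the motion during $[s(u),s(u)+\tau]$.
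\item[(P4)] Each stream is capturable, by a stationary vehicle.
\end{itemize}
By (P2), each $C(\gamma)$ is closed, and a set is capturable whenever all its finite subsets are.

A perfect patrol exists exactly when $v\le v^*$. Indeed, if $\gamma$ is perfect for $v$, then $t\mapsto\gamma(tv'/v)$ is perfect for $v'<v$. Moreover, a limit of perfect patrols for speeds $v_n\uparrow v$ is perfect for $v$.

A \emph{weighted input} is a finite set $F\subset X$ with weights $w:F\to(0,\infty)$. We use Yao's principle \cite{yao} in the following form. If a weighted input is drawn at random from a finite family, then
\begin{equation}\label{eq:yao}
\tilde c(\mathcal P)\ge\frac{\mathbb E[\text{largest weight of a capturable subset}]}{\sup_A\mathbb E[\text{weight captured by }A]},
\end{equation}
where $A$ ranges over deterministic online algorithms. To see this, release $\lceil Mw(u)\rceil$ intruders at each $u$ after a common delay, average over the family, and let $M\to\infty$. Any two points of $\mathcal E$ are joined by a path of length at most $2$. A sufficient delay therefore makes our lower bounds valid even if the offline vehicle must start at the apex.

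\textit{Problem Statement:} Determine the instances with $c(\mathcal P)=1$, and bound the ratio beyond them.

\section{Fundamental Limits}\label{sec:limits}

\subsection{Ratio one requires a perfect patrol}
We begin with two lemmas that turn online optimality into a property of the offline problem. The \emph{span} of a finite set of arrivals is the largest difference between two of its release times. For finite $F\subset X$, the indicator vectors of the capturable subsets of $F$ are the vertices of a polytope in $\mathbb R^F$. Two capturable subsets are \emph{adjacent} if they are joined by an edge of this polytope. Equivalently, they are the only two capturable subsets of maximum weight for some $w\in\mathbb R^F$.

\begin{lemma}\label{lem:edge}
If $\tilde c(\mathcal P)=1$ and $S,S'\subseteq F$ are adjacent, then $S\triangle S'$ has span at most $\tau$.
\end{lemma}
\begin{proof}
Suppose that $u,z\in S\triangle S'$ and $s(z)>s(u)+\tau$. Choose $w$ whose only maximizers are $S$ and $S'$. If some $e\in S$ had $w(e)\le0$, then $S\setminus\{e\}$ would be a maximizer and hence equal to $S'$. This contradicts $|S\triangle S'|\ge2$. The same holds for $S'$, so $w>0$ on $S\cup S'$.

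Form two weighted inputs on $S\cup S'$ by slightly raising and slightly lowering $w(z)$. In one the unique optimum is $S$, and in the other it is $S'$. The inputs agree before time $s(z)$. By (P3), a deterministic online algorithm captures $u$ in both or in neither, so it misses the optimum in one of them. There are only finitely many subsets, so its loss is at least a positive constant independent of the algorithm. Choosing each input with probability $1/2$ in \eqref{eq:yao} gives $\tilde c(\mathcal P)>1$.
\end{proof}

Call $w$ \emph{generic} if distinct subsets have distinct weights. In that case $\opt(F)$ denotes the heaviest capturable subset of $F$.

\begin{lemma}\label{lem:local}
If $\tilde c(\mathcal P)=1$, then the following hold.
\begin{itemize}
\item[(a)] A set is capturable if all its finite subsets of span at most $\tau$ are capturable.
\item[(b)] If a capturable $S\subseteq F$ does not have maximum weight, then there is a heavier capturable $S'\subseteq F$ such that $S\triangle S'$ has span at most $\tau$.
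\item[(c)] For generic weights and $u\in F$, we have $u\in\opt(F)$ if and only if $u\in\opt(F_u)$, where $F_u=\{z\in F:|s(z)-s(u)|\le\tau\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A set that is not capturable contains a minimal finite set $F$ that is not capturable. Given distinct $u,z\in F$, put weight $1$ on $u$ and $z$ and weight $2$ elsewhere. The only maximizers are $F\setminus\{u\}$ and $F\setminus\{z\}$. Lemma~\ref{lem:edge} gives $|s(u)-s(z)|\le\tau$, so $F$ has span at most $\tau$.

(b) A vertex of a polytope that does not maximize a linear function has an adjacent vertex with a larger value. Apply Lemma~\ref{lem:edge} to these two vertices.

(c) Let $z\in F\setminus F_u$. If $z\notin\opt(F)$, then $\opt(F\setminus\{z\})=\opt(F)$. Otherwise, $\opt(F)$ is the unique best set containing $z$, and $\opt(F\setminus\{z\})$ is the unique best set avoiding $z$. Lowering $w(z)$ until they tie shows that they are adjacent. Their symmetric difference contains $z$, so by Lemma~\ref{lem:edge} it does not contain $u$. In both cases, deleting $z$ does not affect whether $u$ is in the optimum. Delete the elements of $F\setminus F_u$ one at a time.
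\end{proof}

\begin{theorem}[Characterization of ratio one]\label{thm:main}
For every problem instance $\mathcal P$, the following are equivalent:
\begin{itemize}
\item[(i)] a perfect patrol exists, that is, $v\le v^*$;
\item[(ii)] $c(\mathcal P)=1$;
\item[(iii)] $\tilde c(\mathcal P)=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). Suppose that (iii) holds and (i) fails. Some finite set is then not capturable. Hence there is a minimal finite family of streams $L_i=\{\alpha_i\}\times\mathbb R$, $1\le i\le m$, whose union is not capturable. By (P4), $m\ge2$.

The plan is to study a vehicle that guards $L_2,\dots,L_m$ and makes one excursion to $L_1$. We show that no excursion can make a profit, while some excursion must break even. Continuity of time then turns the second kind into the first.

A \emph{grid of mesh $h$} is a set
\[
G=\{(\alpha_i,\,o_i+nh):1\le i\le m,\ n\in\mathbb Z\}
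\]
with offsets $o_i\in[0,h)$. We refer to its points as $(i,n)$. If there were capturable grids of arbitrarily small mesh, then (P2) would make $L_1\cup\dots\cup L_m$ capturable. So we can fix $h_0>0$ such that no grid of mesh $h_0$ is capturable.

\smallskip
\emph{Step 1: no excursion makes a profit.} Let $G$ be any grid of mesh $h_0$, and put $B=G\setminus L_1$. By minimality, $B$ is capturable. We claim that every capturable $S\subseteq G$ with $S\triangle B$ finite satisfies
\begin{equation}\label{eq:noprofit}
|S\setminus B|\le|B\setminus S|.
\end{equation}

Suppose that $S$ violates \eqref{eq:noprofit}, and let $D=S\triangle B$. Choose an integer $p$ such that $ph_0$ exceeds the span of $D$ by more than $\tau$. Let $S^*$ be the symmetric difference of $B$ and the union of all translates of $D$ by multiples of $ph_0$. A time window of length $\tau$ meets at most one of these translates. Within such a window, $S^*$ agrees with $B$ or with a translate of $S$. By Lemma~\ref{lem:local}(a), $S^*$ is capturable.

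Let $d=\lceil\tau/h_0\rceil+1$, $N=4d+1$ and $F=\{(i,n):1\le n\le Np\}$. Each block of $p$ consecutive indices $n$ contains exactly one translate of each point of $D$. Therefore
\begin{equation}\label{eq:many}
|S^*\cap F|\ge(m-1)Np+N.
\end{equation}
Give $(i,n)$ the weight $q^{mn+i}$, where $q>1$ is transcendental. These weights are generic. Take $q$ so close to $1$ that $\opt(F)$ has maximum cardinality among the capturable subsets of $F$.

For fixed $i$ and $d<n\le Np-d$, the sets $F_{(i,n)}$ are time translates of one another, and their weights differ only by a common factor. By (P1) and Lemma~\ref{lem:local}(c), whether $(i,n)\in\opt(F)$ does not depend on $n$ in this range. If all $m$ values of $i$ were selected, then $\opt(F)$ would contain a translate of every subset of $G$ of span at most $\tau$. Lemma~\ref{lem:local}(a) would then make $G$ capturable. So at most $m-1$ values of $i$ are selected, and
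\[
|\opt(F)|\le(m-1)Np+2d.
\]
This contradicts \eqref{eq:many} and proves \eqref{eq:noprofit}.

\smallskip
\emph{Step 2: some excursion breaks even.} For $h>0$, let $G_h$ be the grid of mesh $h$ with zero offsets, and put $B_h=G_h\setminus L_1$. We claim that there is a capturable $S_h\subseteq G_h$ that contains $(\alpha_1,0)$, agrees with $B_h$ at all release times outside $[-\tau,\tau]$, and satisfies
\begin{equation}\label{eq:even}
|B_h\setminus S_h|\le|S_h\setminus B_h|.
\end{equation}

Let $F$ consist of the points of $G_h\cap L_1$ with $|s|\le M$ and the points of $B_h$ with $|s|\le M+\tau$. Put weight $1+\varepsilon$ on $L_1$ and weight $1$ elsewhere, where $0<\varepsilon<1/(1+\tau/h)$. Both $F\setminus L_1$ and $F\setminus L_2$ are capturable, and for large $M$ the second is heavier. By Lemma~\ref{lem:local}(b), some capturable $S'\subseteq F$ is heavier than $F\setminus L_1$ and differs from it in a set $D$ of span at most $\tau$.

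Suppose that $D$ consists of $k$ added points of $L_1$ and $l$ removed points. Then $l<(1+\varepsilon)k$ and $k\le1+\tau/h$. Hence $k\ge1$ and $l\le k$.

Consider a subset of $B_h\triangle D$ of span at most $\tau$. If it avoids $L_1$, it lies in $B_h$. Otherwise its release times satisfy $|s|\le M+\tau$, and it lies in $S'$. So $B_h\triangle D$ is capturable by Lemma~\ref{lem:local}(a). Translating an added point to time $0$ gives $S_h$.

\smallskip
\emph{Step 3: passing to the limit.} Let $\gamma_h$ capture $S_h$, and let $h\to0$ along a sequence for which $\gamma_h\to\gamma$. Define
\begin{align*}
K&=\{s\in[-\tau,\tau]:(\alpha_1,s)\in C(\gamma)\},\\
Z_i&=\{s\in\mathbb R:(\alpha_i,s)\notin C(\gamma)\},\qquad 2\le i\le m.
\end{align*}
By (P2), $K$ is compact and contains $0$, and each $Z_i$ is an open set contained in $[-\tau,\tau]$. Write $Y^\varepsilon$ for the closed $\varepsilon$-neighborhood of $Y$, and $\meas$ for Lebesgue measure.

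Fix $\varepsilon>0$. By (P2), the release times of $S_h\setminus B_h$ lie in $K^\varepsilon$ for small $h$. Thus $h|S_h\setminus B_h|\le\meas K^{2\varepsilon}$ for small $h$, and so
\[
\limsup h|S_h\setminus B_h|\le\meas K.
\]
Next let $Q\subset Z_i$ be compact, and choose $\varepsilon$ with $Q^\varepsilon\subset Z_i$. By (P2), for small $h$ the trajectory $\gamma_h$ captures nothing in $\{\alpha_i\}\times Q^\varepsilon$. This set contains at least $(\meas Q)/h$ points of $B_h$. Hence
\[
\liminf h|B_h\setminus S_h|\ge\sum_{i\ge2}\meas Z_i.
\]
Together with \eqref{eq:even}, these bounds give
\begin{equation}\label{eq:meas}
\sum_{i\ge2}\meas Z_i\le\meas K.
\end{equation}

\smallskip
\emph{Step 4: choosing the offsets.} For a bounded measurable $Y\subset\mathbb R$, the mean of $|Y\cap(o+h_0\mathbb Z)|$ over $o\in[0,h_0)$ is $(\meas Y)/h_0$. For each $i\ge2$, choose $o_i$ so that $o_i+h_0\mathbb Z$ has at most $(\meas Z_i)/h_0$ points in $Z_i$.

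For $K$ we can do strictly better than the mean, as in Blichfeldt's theorem \cite{blich}. Since $K$ is compact and nonempty, $\meas K^\varepsilon>\meas K$. So some translate of $h_0\mathbb Z$ has at least $\lfloor(\meas K)/h_0\rfloor+1$ points in $K^\varepsilon$. Let $\varepsilon\to0$ along a sequence on which these points converge. This gives an offset $o_1$ such that $o_1+h_0\mathbb Z$ has more than $(\meas K)/h_0$ points in $K$.

Let $G$ be the grid of mesh $h_0$ with offsets $o_1,\dots,o_m$. Obtain $S$ from $B=G\setminus L_1$ by adding the grid points in $\{\alpha_1\}\times K$ and removing those in the sets $\{\alpha_i\}\times Z_i$. Then $\gamma$ captures $S$, and \eqref{eq:meas} gives $|S\setminus B|>|B\setminus S|$. This contradicts \eqref{eq:noprofit}.
\end{proof}

The proof uses only (P1)--(P4) and \eqref{eq:yao}. It therefore applies unchanged to the line model of \cite{line}. It also applies to any finite team of vehicles, with tuples of trajectories in place of trajectories.

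\subsection{Upper bounds on the critical speed}
Theorem~\ref{thm:main} reduces the question to the geometry of patrols. The next lemma is a conical version of the area bound of \cite{washburn}.

\begin{lemma}\label{lem:area}
Let $Y\subset X$ be the set of arrivals that are present and within distance $r$ of the vehicle at some moment of a time interval of length $d$. Then, with respect to $d\alpha\,ds$,
\[
v\meas Y\le\frac{2rd+\pi r^2}{\rho}+2vd\arcsin\frac r\rho .
\]
\end{lemma}
\begin{proof}
An intruder at radius $y$ at time $t$ has the constant \emph{label} $y+vt=1+vs$. So $v\meas Y$ is the integral over $\alpha$ of the measure of the captured labels.

Divide the interval by times $t_0<\dots<t_n$ into steps of length $\delta$, where $r+2\delta<\rho$. Let $D_k$ be the disc of radius $r+\delta$ about $\gamma(t_k)$. The convex hull $H_k$ of $D_{k-1}\cup D_k$ contains the capture circle throughout step $k$.

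Fix $\alpha$. Let $I_k$ and $J_k$ be the intervals of radii in $[\rho,1]$ at which the ray of angle $\alpha$ meets $D_k$ and $H_k$, respectively. The labels captured in step $k$ lie in $J_k+[vt_{k-1},vt_k]$. These sets for steps $k$ and $k+1$ both contain $I_k+vt_k$. Hence the captured labels have measure at most
\[
\meas I_0+\sum_{k=1}^n\big(\meas(J_k\setminus I_{k-1})+v\delta\,\mathbf 1[J_k\ne\emptyset]\big).
\]

Now integrate over $\alpha$. The area element is $y\,dy\,d\alpha$ with $y\ge\rho$. The disc $D_0$ has area $\pi(r+\delta)^2$, and $H_k\setminus D_{k-1}$ has area at most $2(r+\delta)\delta$. If $J_k\neq\emptyset$, then $\gamma(t_k)$ is within $r+2\delta$ of a point of the ray at radius at least $\rho$. So $\alpha$ is within $\arcsin((r+2\delta)/\rho)$ of the direction of $\gamma(t_k)$. Summing over $k$ and letting $\delta\to0$ proves the bound.
\end{proof}

If $r\ge\rho\sigma$, then $\theta<\pi/2$, and a vehicle resting at $(\rho\cos\theta,0)$ covers the whole perimeter arc. In that case $v^*=1$. The next theorem covers all other cases.

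\begin{theorem}[Necessary condition for ratio one]\label{thm:speed}
If $r<\rho\sigma$, then
\[
v^*\le\min\Big\{\frac{r}{\rho\,(\theta-\arcsin(r/\rho))},\ \frac{1-\rho}{(3+\rho)\sigma-4r}\Big\}.
\]
Consequently, $\tilde c(\mathcal P)>1$ whenever $v$ exceeds either term.
\end{theorem}
\begin{proof}
Consider a perfect patrol. During $[0,t+\tau]$ it captures all arrivals released in $[0,t]$, and these have measure $2\theta t$. Lemma~\ref{lem:area} with $t\to\infty$ gives $\theta v\le r/\rho+v\arcsin(r/\rho)$. This is the first bound.

For the second bound, let $x(t)$ be the signed distance of the vehicle from the line through the axis of the cone. To an intruder at angle $\min\{\theta,\pi/2\}$ and radius $y$, assign the coordinate $z=\sigma y-r$. Capturing it requires $x\ge z$. While the intruder is present, $z$ decreases at rate $\omega=\sigma v<1$ from $z_1=\sigma-r$ to $z_0=\sigma\rho-r>0$. Extend $z$ linearly to all times. At any given time, every real number is the coordinate of some arrival at this angle.

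Let $\bar z=\min\{z_1,\sup_t|x(t)|\}$, so that $\bar z\ge z_0$, and let $0<b<\bar z$. After reflecting the patrol if necessary, there is a time $t$ with $x(t)\le-b$. Suppose that an intruder is captured at time $t'$, and put $z'=z(t')$. Then $z_0\le z'\le\bar z$ and $|t-t'|\ge z'+b$. Therefore
\begin{align*}
z(t)&\le\bar z-\omega(\bar z+b)&&\text{if }t'\le t,\\
z(t)&\ge z_0+\omega(z_0+b)&&\text{if }t'\ge t.
\end{align*}
These two half-lines must cover $\mathbb R$. Letting $b\to\bar z$ gives $(1+\omega)z_0\le(1-3\omega)\bar z$. The left side is positive, so $1-3\omega>0$ and we may replace $\bar z$ by $z_1$. Thus $\omega\le(z_1-z_0)/(3z_1+z_0)$, which is the second bound.

The last statement follows from Theorem~\ref{thm:main}.
\end{proof}

In the line model of \cite{line}, the vehicle moves in $[-1,1]$, intruders travel from $\pm1$ to $\pm\rho$, and capture means coincidence.

\begin{corollary}[Exact threshold on the line]\label{cor:line}
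On the line, ratio one is achievable, deterministically or with randomization, if and only if $v\le(1-\rho)/(3+\rho)$.
\end{corollary}
\begin{proof}
The Sweep algorithm is $1$-competitive in this range \cite[Thm.~IV.1]{line}. Outside it, the second part of the preceding proof, with $\sigma=1$ and $r=0$, shows that there is no perfect patrol. Theorem~\ref{thm:main}, which also holds on the line, completes the proof.
\end{proof}

\subsection{The ratio beyond the critical speed}
Theorem~\ref{thm:main} does not say by how much the ratio exceeds one. We now give an explicit bound for small $r$. It uses the following maneuver, which we call \emph{combing}.

\begin{lemma}\label{lem:comb}
Let $k$ angles and an interval $J$ of release times be given. Consider a time window of length $(kv\meas J+9)/(1-v)$ throughout which all arrivals released in $J$ are present at radius at most $\bar y$. From any initial position, the vehicle can capture within this window every arrival released in $J$ whose angle is within $r/\bar y$ of one of the $k$ angles.
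\end{lemma}
\begin{proof}
At each of the $k$ angles, the arrivals released in $J$ form a radial segment of length $v\meas J$ that drifts inward. The vehicle reaches an end of the leftmost segment within time $2$, by way of the apex. From then on it follows the drift and adds a relative velocity of magnitude $1-v$. It makes one \emph{pass} along each segment, in alternating directions, and moves between consecutive segments along circular arcs. These arcs have total length at most $2\pi<7$, which gives the stated time. When the vehicle is at the arrival $(\alpha,s)$, it captures every $(\alpha',s)$ with $|\alpha'-\alpha|\le r/\bar y$.
\end{proof}

\begin{theorem}[Explicit lower bound]\label{thm:quant}
Fix $\theta$, $\rho$ and $\lambda>1$, and let $v=\lambda r/(\theta\rho)$. Then
\[
\liminf_{r\to0}\tilde c(\mathcal P)\ge g(\lambda):=
\begin{cases}
1+\dfrac{\lambda-1}{16},&\lambda\le3,\\[2mm]
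\dfrac54-\dfrac1{4(\lambda-1)},&\lambda\ge3.
\end{cases}
\]
\end{theorem}
\begin{proof}
A dense flow of intruders will occupy a share $1-\kappa$ of the vehicle's time. The remaining share is contested by intruders on well separated rays, whose weights double from stage to stage as in \cite{chin}.

Fix a positive integer $N$, and fix $\kappa\in(0,1)$ and $\eta>0$ with
\begin{equation}\label{eq:fit}
1+\kappa(1+2/\eta)<\lambda.
\end{equation}
Put $\ell=1+\eta$. Asymptotic notation refers to $r\to0$ with these quantities fixed, so $v\to0$ and $\tau\to\infty$.

\smallskip
\emph{Geometry.} Place in the cone a \emph{wedge} of angle $2\theta(1-\kappa)/\lambda$, followed by $\lfloor\kappa/v\rfloor$ \emph{regular} rays and $\lfloor\kappa/(\eta v)\rfloor$ \emph{extra} rays. Leave an angular gap of $2\arcsin(2r/\rho)$ after the wedge and after each ray. The total angle used is
\[
\frac{2\theta}{\lambda}\Big(1-\kappa+2\kappa+\frac{2\kappa}\eta\Big)+o(1),
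\]
which is less than $2\theta$ for small $r$ by \eqref{eq:fit}. At radii in $[\rho,1]$, the wedge and the rays are at mutual distance at least $4r$.

Define a measure on arrivals, called \emph{work}, as $\frac{\rho v}{2r}\,d\alpha\,ds$ on the wedge and $v\,ds$ on each ray. Per unit of release time, the wedge carries work $1-\kappa$. The regular rays together carry $\kappa-o(1)$, and the extra rays carry $\kappa/\eta-o(1)$.

We claim that in time $t$ any trajectory captures work at most
\begin{equation}\label{eq:cap}
(1+2v)t+2r.
\end{equation}
The positions from which the vehicle can capture in the wedge, or on a given ray, form zones that are at least $2r$ apart. So all captures occur in finitely many time intervals, each involving only one zone, separated by gaps of length at least $2r$. Consider one such interval, of length $d$. On a ray, the captured labels $y+vt$ range over an interval of length at most $(1+v)d+2r$, and this bounds the work. In the wedge, Lemma~\ref{lem:area} bounds the work by $(1+\pi v/2)d+\pi r/2$. Both bounds are at most $(1+2v)d+2r$. The gaps pay for all but one of the terms $2r$, which proves \eqref{eq:cap}.

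\smallskip
\emph{The random input.} Stage $i$ is the time interval $[i\ell\tau,(i+1)\ell\tau)$. Its first $\eta\tau$ time units form its \emph{head}, and the remaining $\tau$ units form its \emph{tail}. Both are closed on the left and open on the right. During a stage, arrivals are released in the wedge and on the regular rays throughout, and on the extra rays only in the head. The weight per unit of work is $2^i$ in the head of stage $i$ and $2^{i+1}$ in its tail. The input consists of stages $0,\dots,i^*$, where $i^*\le N$ is random and $\Pr[i^*\ge i]=2^{-i}$ for $0\le i\le N$. We analyze this continuous input first and make it finite afterwards.

\smallskip
\emph{Online algorithms.} Fix a deterministic algorithm. Let $x_i\tau$ be the work that it captures from the tail of stage $i$ before that stage ends. The number $x_i\in[0,1]$ is the same for all $i^*\ge i$. Every other arrival present during stage $i$ has weight $2^i$ per unit of work. By \eqref{eq:cap}, the weight captured during stage $i\le i^*$ is at most $2^i(\ell+x_i+o(1))\tau$.

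After stage $i^*$, only its tail is present, and this yields at most $2^{i^*+1}(1-x_{i^*})\tau$. We have $\Pr[i^*=i]=2^{-i-1}$ for $i<N$ and $\Pr[i^*=N]=2^{-N}$. Up to $o(1)$, the expected captured weight divided by $\tau$ is therefore at most
\begin{multline}\label{eq:on}
\sum_{i=0}^N(\ell+x_i)+\sum_{i=0}^{N-1}(1-x_i)+2(1-x_N)\\
\le(N+1)(2+\eta)+1.
\end{multline}

\smallskip
\emph{The offline vehicle.} Given $i^*$, plan the capture times as follows.
\begin{itemize}
\item Wedge arrivals are planned at their deadlines.
\item Regular-ray arrivals released before stage $i^*$ are planned at their release times.
\item In the head of stage $i^*$, a regular-ray or extra-ray arrival released at time $(i^*\ell+x\eta)\tau$ is planned at time $(i^*\ell+x\ell)\tau$. Here $0\le x<1$, and its age at the planned time is $x\tau$.
\item Regular-ray arrivals in the tail of stage $i^*$ are planned at their deadlines.
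\end{itemize}
At every time, the plan calls for wedge work at rate at most $1-\kappa$ and ray work at rate at most $\kappa$.

To carry it out, cut time into rounds of length $\Delta=\sqrt\tau$. Discard the ray arrivals planned within $3\ell\Delta$ of either end of stage $i^*$. Their work is $o(\tau)$. Of the remaining arrivals, assign those planned at release to the round after their planned time. Assign those planned at their deadline to the round before it, and all others to the round containing it. Each arrival is then present throughout its round.

A round now has at most two tasks. The first is a set of rays with a common interval of release times and with work at most $\kappa\Delta$. The second is the wedge with an interval of release times of length at most $\Delta$, at radius at most $\rho+2v\Delta=\rho+o(1)$. Combing the wedge takes $(1-\kappa+o(1))/v$ passes. By Lemma~\ref{lem:comb}, the two tasks together need time at most $(1+o(1))\Delta$. Omit passes until they fit into the round. Each omitted pass saves at least as much time as it loses work, and a single pass takes time $o(\Delta)$. So the work lost is $o(\Delta)$ per round and $o(\tau)$ in total.

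The weight per unit of work is at most $2^{N+1}$. Up to $o(1)$, the expected offline weight divided by $\tau$ is therefore at least
\begin{multline}\label{eq:off}
\mathbb E\Big[\sum_{i=0}^{i^*}2^i(\eta+2)+\kappa2^{i^*}\Big]\\
=(N+1)(2+\eta)+\kappa\Big(\frac N2+1\Big).
\end{multline}

\smallskip
\emph{Making the input finite.} Fix $r$. Partition the arrivals of stages $0,\dots,N$ into finitely many small cells. Let the partition respect the heads, the tails, and the finitely many rectangles and segments combed by the $N+1$ offline routes. Replace each cell by one of its points, carrying the work and weight of the cell. The bound \eqref{eq:off} is unaffected.

If the cells are small enough, then \eqref{eq:cap} holds for each stage with an additive error of at most $1$. Otherwise, take violating trajectories for one stage and for partitions with cell diameters tending to zero, and pass to a limit $\gamma$. As in (P2), the cells captured during that stage eventually lie in any given neighborhood of the compact set that $\gamma$ captures during the closure of the stage. Then $\gamma$ violates \eqref{eq:cap}, a contradiction. Since $1=o(\tau)$, the bound \eqref{eq:on} also remains valid.

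\smallskip
\emph{Choice of parameters.} Apply \eqref{eq:yao} to \eqref{eq:on} and \eqref{eq:off}. Letting $r\to0$ and then $N\to\infty$ gives
\[
\liminf_{r\to0}\tilde c(\mathcal P)\ge1+\frac{\kappa}{2(2+\eta)}.
\]
For $\lambda\le3$, take $\eta=2$ and let $\kappa\uparrow(\lambda-1)/2$. For $\lambda\ge3$, take $\eta=2/(\lambda-2)$ and let $\kappa\uparrow1$. Both choices satisfy \eqref{eq:fit} and yield $g(\lambda)$.
\end{proof}

\section{Algorithms}\label{sec:alg}
The first algorithm shows that Theorem~\ref{thm:speed} is asymptotically sharp as $r\to0$. The second shows that the linear growth in Theorem~\ref{thm:quant} is of the right order near $\lambda=1$.

\subsection{Conical Crossover Patrol}
Angular Sweep wastes effort after each turn, because it returns over intruders that it has just captured. The crossover patrol \cite{koopman} avoids this by advancing along the wall. In the cone it takes the following form. Put
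\[
d=\frac{2r}{v(1+v)},\qquad y_0=\rho+r,\qquad y_1=y_0+vd.
\]
The vehicle starts on a wall $\alpha=\pm\theta$ at radius $y_1$ and alternates two moves.
\begin{enumerate}
\item \emph{Cross.} For time $d$, move inward at radial speed $v$. At the same time, move toward the other wall at tangential speed $\sqrt{1-v^2}$ until that wall is reached.
\item \emph{Climb.} Move along that wall from radius $y_0$ to radius $y_1$ at unit speed.
\end{enumerate}

\begin{theorem}[Crossover competitiveness]\label{thm:cross}
If $\rho+4r\le1$ and
\[
v\le\frac{r}{\theta(\rho+2r)+r},
\]
then this motion, extended periodically to all times, is a perfect patrol. In particular, it is $1$-competitive.
\end{theorem}
\begin{proof}
The mean radius during a crossing is at most $\rho+2r$. By convexity of $1/y$, the angle that the vehicle can cover in time $d$ is at least
\[
\frac{d\sqrt{1-v^2}}{\rho+2r}\ge\frac{2r(1-v)}{v(\rho+2r)}\ge2\theta.
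\]
So each crossing reaches the other wall.

The vehicle's label $y+vt$ is constant during a crossing and grows by $(1+v)vd=2r$ during a climb. Hence the label of every arrival is within $r$ of the label of some crossing. When that crossing passes the angle of the arrival, the two radii differ by at most $r$. The intruder's radius then lies in $[y_0-r,y_1+r]\subseteq[\rho,1]$, so it is present and is captured.
\end{proof}

\begin{corollary}[How far Angular Sweep can be improved]\label{cor:sweep}
For fixed $\theta$ and $\rho$, as $r\to0$,
\[
v^*=\frac{r}{\theta\rho}\,(1+O(r)),\qquad
\frac{v^*}{v_S}\to\begin{cases}2,&\theta<\pi,\\1,&\theta=\pi.\end{cases}
\]
Moreover, $v^*\le2\pi v_S$ for all parameters with $r\le\rho\sigma/2$.
\end{corollary}
\begin{proof}
The asymptotic statements follow from Theorems~\ref{thm:speed} and~\ref{thm:cross} and from \eqref{eq:sweep}. If $r\le\rho\sigma/2$, then $\arcsin(r/\rho)\le\theta/2$ and $(3+\rho)\sigma-4r\ge2\sigma$. Hence
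\[
v^*\le\min\Big\{\frac{2r}{\theta\rho},\frac{1-\rho}{2\sigma}\Big\},\quad
v_S\ge\min\Big\{\frac{r}{3\theta\rho},\frac{1-\rho}{4\theta}\Big\}.
\]
The ratios of corresponding terms are $6$ and $2\theta/\sigma$, and both are at most $2\pi$.
\end{proof}

\subsection{Compare and Comb}
ConCaC \cite{cone} serves the more populated of two halves of the cone. We apply the same comparison to many narrow sectors. Put $\Delta=\sqrt\tau$, $\bar y=\rho+2v\Delta$, and
\[
n=\Big\lceil\frac{\theta\bar y}{r}\Big\rceil,\qquad
k=\Big\lfloor\frac{(1-v)\Delta-9}{v\Delta}\Big\rfloor.
\]
Divide the cone into $n$ equal sectors. Batch $j$ consists of the intruders released in $[j\Delta,(j+1)\Delta)$. During the window $[(j-1)\Delta+\tau,\,j\Delta+\tau]$, the vehicle combs the bisectors of the $\min\{k,n\}$ sectors that contain the most intruders of batch $j$.

\begin{theorem}[Compare and Comb competitiveness]\label{thm:comb}
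If $k\ge1$, then Compare and Comb is $\max\{1,n/k\}$-competitive. In particular, for fixed $\theta$, $\rho$ and $\lambda\ge1$, with $v=\lambda r/(\theta\rho)$,
\[
\limsup_{r\to0}c(\mathcal P)\le\lambda.
\]
\end{theorem}
\begin{proof}
Since $k\ge1$, we have $\Delta>9$ and hence $\tau\ge2\Delta$. So batch $j$ is fully known when its window opens, and it is present at radius at most $\bar y$ throughout the window. Each sector has half-angle $\theta/n\le r/\bar y$. By Lemma~\ref{lem:comb}, the vehicle captures the whole batch in the chosen sectors. This is at least a fraction $\min\{1,k/n\}$ of the batch.

In the stated limit, $\Delta\to\infty$ and $v\Delta\to0$. Hence $n\sim\theta\rho/r$ and $k\sim1/v$, so $n/k\to\lambda$.
\end{proof}

\section{Numerical Comparison and Observations}\label{sec:num}
Table~\ref{tab} evaluates the closed-form bounds for $\theta=\pi/3$ and $\rho=1/2$. The largest speed that permits ratio one lies between the two middle columns. The outer columns show what follows from \cite{cone}. For $r=0.01$, the earlier bounds differ by a factor of about $41$, and the new ones differ by about $8\%$.

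\begin{table}[ht]
\centering
\caption{Bounds on the largest speed that permits ratio one}
\label{tab}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Achievable up to}&\multicolumn{2}{c}{Impossible above}\\
$r$&Eq.~\eqref{eq:sweep}&Thm.~\ref{thm:cross}&Thm.~\ref{thm:speed}&\cite[Thm.~III.4]{cone}\\\hline
0.10&0.0796&0.120&0.190&0.445\\
0.05&0.0434&0.0737&0.106&0.409\\
0.01&0.00936&0.0180&0.0195&0.384
\end{tabular}
\end{table}

In the limit $r\to0$, it is convenient to compare the results in terms of $\lambda=\theta\rho v/r$. For $\theta<\pi$, the guarantee for Angular Sweep reaches $\lambda=1/2$, and the guarantee for ConCaC reaches $\lambda=1$. Thus the range in which ConCaC guarantees ratio two is asymptotically the range in which ratio one is possible. Compare and Comb achieves a ratio below two for every $\lambda<2$. At $\lambda=3$, every online algorithm asymptotically has ratio at least $9/8$.

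\section{Conclusion and Future Directions}\label{sec:concl}
An online defender of a conical perimeter can match the offline optimum on every input exactly when a fixed patrol captures everyone. Sensing, memory and randomization do not enlarge this set of parameters. For small capture radius, the dividing speed is asymptotic to $r/(\theta\rho)$, and just beyond it the limiting ratio exceeds one by an amount proportional, up to constants, to the relative excess speed.

Three questions remain open. We have no closed form for $v^*$ in the cone at a fixed capture radius $r<\rho\sigma$. The gap above one in Theorem~\ref{thm:main} comes from compactness, and we have made it explicit only in the limit of Theorem~\ref{thm:quant}. Finally, our bounds $g(\lambda)$ and $\lambda$ on the limiting ratio do not coincide for any $\lambda>1$.

\end{document}
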